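\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\edge}[2]{(#1\,#2)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Gl}{G^{\rm (l)}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Spanning trees in the Assignment Problem]
{Spanning trees in the Assignment Problem:\\ one swap and one count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delete in turn each row of a generic $(n+1)\times n$ matrix of costs,
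and solve the remaining \emph{Assignment Problem}. The union of the
$n+1$ solutions is a spanning tree of $\calK_{n+1,n}$. Caracciolo,
Sicuro and Sportiello recently proved this for arbitrary bipartite
graphs with generic weights and for a larger class of vertex removals.
We give a short proof of their theorem in this generality. The tree is
defined directly from the optimal costs, and is recognised as a tree
by swapping one edge and counting. The matchings are then read off by
moving its root. Still for generic weights, the same argument gives:
(1)~their tree theorems for symmetric graphs (with a small correction
to the statement) and for hyper-assignments; (2)~the non-crossing
property of the projected tree when the costs are squared distances
between points in generic position, in Euclidean space, on its flat
quotients, or in a domain whose boundary acts as a reservoir.
\end{abstract}

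\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{A summary of results}
\label{sec.summary}

We begin with the basic case, whose whole proof fits in this summary.
Let $(w_{ab})$ be a real matrix with $n+1$ rows $a\in A$ and $n\geq 1$
columns $b\in B$, seen as a weight function on $\calK_{n+1,n}$. Assume
that it is \emph{generic}: no cycle has alternating sum of weights
equal to zero. Call $M_a$ the cheapest matching that covers all
vertices but $a$, and $c(a)$ its cost. The claim is that
$H=\bigcup_a M_a$ is a spanning tree, in which all $B$-vertices have
degree~2.

Add $c(a)$ to row $a$, and mark the smallest entries of each column.
That is, set $\mu_b=\min_a\,(c(a)+w_{ab})$, and let $T$ be the graph
of the edges $\edge{a}{b}$ that attain this minimum.
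\begin{description}
\item[Swap] Let $\edge{a}{b}\in T$, and let $a'\neq a$ be the partner
  of $b$ in $M_a$. Giving $b$ to $a$ instead of $a'$ leaves $a'$
  uncovered, so $c(a')+w_{a'b}\leq c(a)+w_{ab}$. Thus
  $\edge{a'}{b}\in T$, and every column has at least two marks.
\item[Count] On $T$ we have $w_{ab}=\mu_b-c(a)$, so a cycle of $T$
  would have alternating sum zero. Thus $T$ is a forest with $2n+1$
  vertices and at least $2n$ edges. It is a spanning tree, and every
  column has exactly two marks.
\item[Root] Root $T$ at $a$, and match each $b$ to its only child.
  This matching covers all vertices but $a$ and takes a smallest entry
  in every column, so it is $M_a$. Each edge at $b$ is taken when the
  root is the other neighbour of $b$. Hence $H=T$.
\end{description}

The main theorem of Caracciolo, Sicuro and Sportiello
\cite[Theorem~3.5]{CSS} is more general. The bipartite graph need not
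be complete, only some of the $A$-vertices need be removed in turn,
and $B$-vertices may be removed as well. We prove it in this form in
Theorem~\ref{thm.main} of Section~\ref{sec.first}, by the same three
steps. Sections~\ref{sec.defs} and~\ref{sec.first} contain the
complete proof, and use no outside result.

The remaining sections apply the argument to other theorems of
\cite{CSS}, always for generic weights. Section~\ref{sec.second}
treats symmetric graphs, where one clause of the original statement
must be amended (Remark~\ref{rmk.corr}), and Section~\ref{sec.hyper}
treats hyper-assignments. In Section~\ref{sec.geom} the costs are
squared distances between points in generic position. There the
numbers $\mu_b$ give explicit hyperplanes separating the edges of the
projected tree. We do not address the non-bipartite results of
\cite{CSS}, its counterexamples, or its conjectures on scaling limits.

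\subsection{A perspective from Tropical Geometry}

Here we describe the earlier proofs and the origin of our ingredients.
Nothing in this section is needed later.

The proof in \cite{CSS} rests on a lemma about three optimal
matchings. Their union is reduced to a 3-Hamiltonian graph, and all
such graphs but one are excluded by adding up a suitable family of
cycle inequalities.

The case of $\calK_{n+1,n}$ is older. In the language of Sturmfels and
Zelevinsky \cite{SZ}, the $M_a$'s form a \emph{coherent matching
field}, and $\bar H$ (Definition~\ref{def.proj}) is its \emph{linkage
tree}. Coherent fields satisfy a linkage axiom, which is equivalent to
the tree property by \cite[Theorem~2.4]{SZ}; see
\cite[Lemma~3.3]{LS}. Three more routes are available.
\begin{itemize}
\item A Minkowski sum of $n+1$ Birkhoff polytopes is identified with a
  transportation polytope \cite[Theorem~2.8]{SZ}, whose vertices are
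  trees. Richter-Gebert, Sturmfels and Theobald \cite{RGST} base their
  tropical Cramer rule on this; see also \cite[Section~8.2]{AGG}.
\item The tree is found among the cells of a triangulation of a
  product of two simplices \cite[Example~3.9]{LS}, using a theorem of
  Postnikov \cite{Post}.
\item One matching $M_a$ is fixed, and its difference with any other
  is decomposed into an alternating path and cycles. The cycles are
  discarded by optimality, and the paths are shortest paths in an
  auxiliary digraph without negative cycles, so that they assemble into
  a tree. See \cite[Section~8.1]{AGG} for the reduction to shortest
  paths, and \cite[Section~5]{TSP} for a recent account of the tree.
  This is the most elementary earlier route that we know.
\end{itemize}

Taken one at a time, our steps are known. The conclusion of the swap
is the easy half of the tropical Cramer rule \cite[Theorem~5.3]{RGST},
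extended to multiplicities by Johnson \cite[Theorem~4.6]{Joh}. The
swap itself is the classical remark that a matrix with a repeated
column has two optimal assignments. Certifying optimality by row and
column shifts is the principle of the Hungarian method \cite{Kuhn}.
The use of optimal costs as shifts goes back at least to Leonard
\cite{Leo}, and our shifts are the canonical gauge that is derived
from the tree theorem in \cite[Section~3.1]{CSS}. Matchings are
extracted from a rooted tree in \cite[Proposition~2.9]{LS} and
\cite{TSP}. In \cite[Lemma~3.10]{LS} the same count gives the degrees,
once the union of the matchings is assumed to be a tree. Finally, the
separation argument of Section~\ref{sec.geom} is the relation between
least-squares assignments and power diagrams, due to Aurenhammer,
Hoffmann and Aronov \cite{AHA}.

What we contribute is the order of the steps. The count is applied to
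$T$, which is acyclic by its very definition, and $H$ is only
identified afterwards. The proof of the main theorem thus needs no
alternating paths, no shortest paths, no polytopes, no induction, and
no existence theorem for matchings or for dual solutions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matchings and gauges on modified graphs}
\label{sec.defs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Matching subgraphs}

We keep the terminology of \cite{CSS}. Let $G=(A,B;E)$ be a finite
simple bipartite graph with real edge-weights $w$. The \emph{cost}
$w(M)$ of a set of edges $M$ is the sum of their weights. The weights
are \emph{generic} if $\sum_i(-1)^i w_{e_i}\neq 0$ for every cycle
$(e_1,\dots,e_{2\ell})$ of $G$.

For a set of vertices $U$, let $G_U$ be the graph obtained by deleting
$U$. The removal $U$ is \emph{admissible} if $G_U$ has a perfect
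matching. For generic weights there is then a unique perfect matching
$M_U$ of minimum cost.\footnote{Two optimal matchings differ by
  disjoint cycles. Each cycle can be swapped in either matching, so it
  has alternating sum zero.}

\begin{defn}[Matching subgraph]
For a family $\calJ$ of admissible removals, set
$H_\calJ=\bigcup_{U\in\calJ}M_U$. Its \emph{nontrivial part}
$H_\calJ^*$ is the union of those components that meet
$\bigcup_{U\in\calJ}U$. A component consisting of a single edge is an
\emph{isolated dimer}.
\end{defn}

\begin{defn}[Projection]
\label{def.proj}
The \emph{projection} $\bar H$ of a subgraph $H\subseteq G$ has vertex
set $A$. It has one edge (or hyperedge) for each $b\in B$ of degree at
least 2 in $H$, consisting of the neighbours of $b$.
\end{defn}

\begin{rmk}[Completion]
\label{rmk.complete}
We may add the missing edges between $A$ and $B$, with weights
$L,2L,4L,\dots$, where $L>\sum_{e\in E}|w_e|$. The weights stay
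generic, as a signed sum of distinct powers of 2 is a non-zero
integer. If $U$ was admissible, $M_U$ does not change, as a matching
with a new edge costs more than any matching without one.
\end{rmk}

\subsection{Tight edges}

\begin{defn}[Gauge]
A \emph{gauge} is a choice of real numbers $(\lambda_a)_{a\in A}$ and
$(\mu_b)_{b\in B}$ such that $w_{ab}\geq\lambda_a+\mu_b$ on every
edge. An edge is \emph{tight} if equality holds.
\end{defn}

\begin{lem}
\label{lem.gauge}
For generic weights and any gauge:
\begin{enumerate}
\item the tight edges form a forest;
\item a set $M$ of tight edges is the unique cheapest set of edges
  having the same degree as $M$ at every vertex.
\end{enumerate}
\end{lem}

\begin{proof}
In the alternating sum of a tight cycle, the parameter of each vertex
would appear once with each sign, and the sum would vanish. This
proves (1). If $M'$ has the same degrees as $M$, then
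\[
w(M')-w(M)=\sum_{\edge{a}{b}\in M'}(w_{ab}-\lambda_a-\mu_b)\geq 0 .
\]
In case of equality $M'$ is tight too. Then $M\triangle M'$ is a
forest with all degrees even, so it has no edges.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The matching tree in the first setting}
\label{sec.first}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $G$ have generic weights. Fix $B_0\subseteq B$, and define the
removals
\begin{equation}
\label{eq.removals}
U_a=B_0\cup\{a\}\quad(a\in A),\qquad
U_b=B_0\smallsetminus\{b\}\quad(b\in B_0).
\end{equation}
We suppose that at least one of them is admissible. Writing
$B_1=B\smallsetminus B_0$, this forces $|A|=|B_1|+1$. We complete $G$
by Remark~\ref{rmk.complete}, so that all the $U_r$'s become
admissible, and write $M_r$ for $M_{U_r}$. Now set
\begin{equation}
\label{eq.gauge}
c(a)=w(M_a),\qquad \lambda_a=-c(a),\qquad
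\mu_b=\min_{a\in A}\,\big(c(a)+w_{ab}\big).
\end{equation}
This is a gauge, by the definition of $\mu_b$. Call $T$ the graph of
its tight edges.

\begin{lem}
\label{lem.tree}
The graph $T$ is a spanning tree. The vertices of $B_0$ are leaves,
and those of $B_1$ have degree~$2$.
\end{lem}

\begin{proof}
Every $b\in B$ has a tight edge $\edge{a}{b}$. If $b\in B_1$, then
$M_a$ matches $b$ to some $a'\neq a$. Replacing $\edge{a'}{b}$ by
$\edge{a}{b}$ in $M_a$ gives a perfect matching of $G_{U_{a'}}$. Hence
\begin{equation}
\label{eq.swap}
c(a')+w_{a'b}\leq c(a)+w_{ab}=\mu_b ,
\end{equation}
and $\edge{a'}{b}$ is a second tight edge at $b$. So $T$ has at least
$2|B_1|+|B_0|=|A|+|B|-1$ edges. Being a forest, it is a spanning tree,
and all these lower bounds on the degrees are equalities.
\end{proof}

\begin{lem}
\label{lem.root}
Root $T$ at $r\in A\cup B_0$. Then $M_r$ consists of the edges that
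join a $B$-vertex to a child. Equivalently, an edge $\edge{a}{b}$ of
$T$ is in $M_r$ if and only if $r$ lies on the same side of it as $b$.
\end{lem}

\begin{proof}
These edges cover once each $A$-vertex other than the root, through
its parent. A vertex of $B_1$ has one child. A vertex of $B_0$ has one
child if it is the root, and none otherwise. We thus have a tight
perfect matching of $G_{U_r}$, which is $M_r$ by
Lemma~\ref{lem.gauge}.
\end{proof}

We can now prove \cite[Theorem~3.5]{CSS}, together with the statement
on degrees that accompanies it there.

\begin{thm}
\label{thm.main}
Let $G=(A,B;E)$ be a bipartite graph with generic weights. Let
$A_0\subseteq A$ and $B_0\subseteq B$, with $|A_0|+|B_0|\geq 2$, be
such that
\[
\calJ=\{B_0\cup\{a\}\}_{a\in A_0}\cup
\{B_0\smallsetminus\{b\}\}_{b\in B_0}
\]
consists of admissible removals. Then $H_\calJ^*$ is a tree containing
$A_0\cup B_0$, in which the vertices of $B_0$ are leaves and the other
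$B$-vertices have degree~$2$. The rest of $H_\calJ$ consists of
isolated dimers. If $A_0=A$, then $H_\calJ=H_\calJ^*$ is a spanning
tree of $G$.
\end{thm}

\begin{proof}
Put $R=A_0\cup B_0$. As $|R|\geq 2$, we have
$\bigcup_{U\in\calJ}U=R$. Let $S$ be the smallest subtree of $T$
containing $R$. Its edges are the edges of $T$ that have vertices of
$R$ on both sides. By Lemma~\ref{lem.root}, these are the edges that
belong to some, but not all, of the matchings $M_r$ with $r\in R$.

Any other edge of $H_\calJ$ belongs to all these matchings. It
therefore touches no other edge of $H_\calJ$ and no vertex of $R$.
Hence $H_\calJ^*=S$, and the rest consists of isolated dimers. All the
leaves of $S$ are in $R$, so the claim on the degrees follows from
Lemma~\ref{lem.tree}. If $A_0=A$, then $R$ contains all the leaves of
$T$, and $S=T$.
\end{proof}

\begin{ex}
Take $G=\calK_{3,2}$, $A_0=A$ and $B_0=\emptyset$, with
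\[
(w_{ab})=\begin{pmatrix}1&5\\2&3\\6&2\end{pmatrix},\qquad
(c(a))=\begin{pmatrix}4\\3\\4\end{pmatrix},\qquad
(c(a)+w_{ab})=
\begin{pmatrix}\mathbf{5}&9\\\mathbf{5}&\mathbf{6}\\10&\mathbf{6}\end{pmatrix}.
\]
The column minima, in bold, give the path
$H_\calJ=(a_1,b_1,a_2,b_2,a_3)$.
\end{ex}

\subsection{A digression: the Hungarian gauge and optimal transport}

Two further results of \cite{CSS} (Section~3.1 and Corollary~10.8)
come with the proof.

\begin{corr}
\label{cor.standard}
Let $G=\calK_{n+1,n}$ have generic weights, with $n\geq1$, and let
$\calJ=\{\{a\}\}_{a\in A}$. Then $\bar H_\calJ$ is a spanning tree of
$\calK_{n+1}$, and the tight edges of the gauge \eqref{eq.gauge} are
exactly those of $H_\calJ$. The matrix
$t_{ab}=\#\{k\in A:\edge{a}{b}\in M_k\}$ is the unique minimiser of
$\sum t_{ab}w_{ab}$ among non-negative matrices with row sums $n$ and
column sums $n+1$.
\end{corr}

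\begin{proof}
We have $H_\calJ=T$, and $T$ is obtained from $\bar H_\calJ$ by
subdividing each edge. The matrix $t$ has the stated sums and is
supported on $T$. As in Lemma~\ref{lem.gauge}, it is optimal, and any
other optimal matrix $t'$ is supported on $T$. The support of $t-t'$
is then a forest without leaves, so $t'=t$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The matching tree in the symmetric setting}
\label{sec.second}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A weighted bipartite graph $G$ is \emph{symmetric} if it consists of a
left part, its mirror image under an involution $\iota$ that preserves
the weights, and some \emph{sym-edges} $\edge{v}{\iota v}$. In this
section $A$ and $B$ denote the two vertex classes of the left part.
The \emph{left-restriction} $\Gl$ consists of the left part and a
\emph{reservoir} vertex $\sigma$. Each sym-edge becomes an edge
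$\edge{v}{\sigma}$, to which we give half its weight.

For $U\subseteq A\cup B$, call a \emph{configuration for $U$} a set of
edges of $\Gl$ that avoids $U$ and covers once every other vertex of
$A\cup B$. The degree of $\sigma$ is free. Configurations for $U$
correspond to the symmetric perfect matchings of $G_{U\cup\iota U}$,
at half their cost. For generic weights the optimal matching is
unique, hence symmetric, so we can work in $\Gl$.

Let us read the alternating sum of a cycle through $\sigma$ starting
from $\sigma$. It is half the alternating sum of the cycle of $G$
obtained by reflection, so it is not zero. Thus all the cycles of
$\Gl$ have non-zero alternating sum. This remains true if we add the
missing edges between $A$ and $B$, and those at $\sigma$, as in
Remark~\ref{rmk.complete}, and we do so. We use gauges in which
$\sigma$ has parameter zero. The proof of Lemma~\ref{lem.gauge} then
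shows again that the tight edges form a forest, and that a tight
configuration is optimal.

Fix $B_0\subseteq B$, keep the removals \eqref{eq.removals}, and add
$U_\sigma=B_0$. Let $M_r$ be an optimal configuration for $U_r$, and
$c(r)$ its cost. For $r\in A\cup\{\sigma\}$ and $b\in B$, set
\[
\lambda_r=c(\sigma)-c(r),\qquad
\mu_b=\min_{r\in A\cup\{\sigma\}}(w_{rb}-\lambda_r).
\]
Adding $\edge{a}{\sigma}$ to $M_a$ shows that
$\lambda_a\leq w_{a\sigma}$, so this is a gauge. Call $T$ the graph of
its tight edges. Let $A_\sigma\subseteq A$ and $B_\sigma\subseteq B$
be the sets of vertices joined to $\sigma$ in $M_\sigma$, and put
$B_1=B\smallsetminus(B_0\cup B_\sigma)$. Note that
$|B_1|=|A|-|A_\sigma|$.

\begin{lem}
\label{lem.treesym}
The graph $T$ is a spanning tree of $\Gl$. The vertices of $B_1$ have
degree~$2$, those of $B_0$ are leaves, and those of $B_\sigma$ are
leaves attached to $\sigma$. The $A$-vertices adjacent to $\sigma$ are
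those of $A_\sigma$.
\end{lem}

\begin{proof}
For $a\in A_\sigma$, deleting $\edge{a}{\sigma}$ from $M_\sigma$ shows
that $\lambda_a\geq w_{a\sigma}$, so this edge is tight. Every $b$ has
a tight edge $\edge{r}{b}$. If $b\notin B_0$, let $r'$ be its partner
in $M_r$. Replacing $\edge{r'}{b}$ by $\edge{r}{b}$ in $M_r$ gives a
configuration for $U_{r'}$, so $\edge{r'}{b}$ is tight, as in
\eqref{eq.swap}. We have $r'\neq r$, unless $r=\sigma$ and
$b\in B_\sigma$. The forest $T$ thus has at least
\[
|A_\sigma|+2|B_1|+|B_\sigma|+|B_0|=|A|+|B|
\]
edges, on $|A|+|B|+1$ vertices. So it is a spanning tree, and has no
edges besides those counted. In particular, for $b\in B_\sigma$ we
must have $r'=r=\sigma$.
\end{proof}

\begin{thm}
\label{thm.sym}
Let $G$ be a symmetric bipartite graph with generic weights, and let
$A_0\subseteq A$, $B_0\subseteq B$. Suppose that the removals
$U_r\cup\iota U_r$, for $r\in A_0\cup B_0\cup\{\sigma\}$, are
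admissible, and call $\calJ$ their family. Then each component of
$H_\calJ^*$ is a symmetric tree with exactly one sym-edge, and the
rest of $H_\calJ$ consists of isolated dimers.

If $A_0=A$, then $H_\calJ$ is a spanning forest of $G$, and its
left-restriction is a spanning tree of $\Gl$. In this case the edges
of $H_\calJ$ outside $H_\calJ^*$ are the sym-edges $\edge{b}{\iota b}$
with $b\in B_\sigma$.
\end{thm}

\begin{proof}
Root $T$ at $\sigma$. Take the edges from each $A$-vertex to its
parent, and from each vertex of $B_\sigma$ to $\sigma$. By
Lemma~\ref{lem.treesym} they form a tight configuration for
$U_\sigma$, which is therefore $M_\sigma$.

For $r\in A_0\cup B_0$, let $P_r$ be the path of $T$ from $r$ to
$\sigma$. It avoids $B_\sigma$, so it leaves each $A$-vertex by an
edge in $M_\sigma$, and each $B$-vertex by an edge not in $M_\sigma$.
Each inner vertex of $P_r$ thus meets exactly one edge of
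$M_\sigma\cap P_r$. It follows that $M_\sigma\triangle P_r$ is a tight
configuration for $U_r$, that is, $M_r=M_\sigma\triangle P_r$.

The left-restriction of $H_\calJ$ is therefore $M_\sigma\cup S$, where
$S$ is the union of the paths $P_r$. The edges of $M_\sigma$ outside
$S$ are in all the configurations, and give isolated dimers of $G$
that avoid the removals. Each branch of $S$ at $\sigma$ contains a
vertex of $A_0\cup B_0$, and gives by reflection a symmetric tree with
one sym-edge. These trees are the components of $H_\calJ^*$.

If $A_0=A$, then $S$ contains $A\cup B_0$. It also contains $B_1$,
whose vertices have a child in $A$. So $S$ is $T$ without the leaves
in $B_\sigma$, and $M_\sigma\cup S=T$.
\end{proof}

\begin{rmk}
\label{rmk.corr}
This is \cite[Theorem~4.5]{CSS}, except that $H_\calJ=H_\calJ^*$ is
asserted there when $A_0=A$. That equality holds if and only if
$B_\sigma=\emptyset$, and it can fail. Take $A_0=A=\{a\}$, $B=\{b\}$
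and $B_0=\emptyset$, with $w_{ab}=1$ and two sym-edges of weight $0$.
Then $H_\calJ$ consists of both sym-edges, while $H_\calJ^*$ is the
single edge $\edge{a}{\iota a}$.
\end{rmk}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The matching tree for hyper-assignments}
\label{sec.hyper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $G=\calK_{n+1,m}$, and give each $b\in B$ an integer capacity
$\beta_b\geq 1$, with $\sum_b\beta_b=n$. Now $M_a$ denotes a cheapest
set of edges with degree $0$ at $a$, degree $1$ at the other
$A$-vertices, and degree $\beta_b$ at each $b$. The following is
\cite[Theorem~5.1]{CSS}.

\begin{thm}
\label{thm.hyper}
For generic weights each $M_a$ is unique, and $H=\bigcup_a M_a$ is a
spanning tree in which $b$ has degree $\beta_b+1$. Thus $\bar H$ is a
spanning hypertree on $A$. Moreover, $H$ is the graph of tight edges
of the gauge \eqref{eq.gauge}.
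\end{thm}

\begin{proof}
Let $T$ be the forest of tight edges. If $\edge{a}{b}\in T$, then
\eqref{eq.swap} applies to each of the $\beta_b$ partners of $b$ in
$M_a$. So $T$ has at least $\sum_b(\beta_b+1)=n+m$ edges, and is a
spanning tree with the stated degrees. Root it at $a$. The edges from
the $B$-vertices to their children have the degrees required of $M_a$,
so they are $M_a$ by Lemma~\ref{lem.gauge}. Each edge at $b$ is taken
when the root is another neighbour of $b$, so $H=T$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{\texorpdfstring{Non-crossing projected trees for squared
distances}{Non-crossing projected trees for squared distances}}
\label{sec.geom}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now place the vertices $a$ and $b$ at points $x_a$ and $y_b$, and
let $w_{ab}$ be their squared distance. We recover the non-crossing
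theorems of \cite[Sections~8 and~9]{CSS} from one property of power
diagrams \cite{AHA}, whose proof we include.

\begin{lem}
\label{lem.power}
Let $X$ and $Y$ be families of points of $\bR^d$, with real parameters
such that $\|x-y\|^2\geq\lambda(x)+\mu(y)$ for all $x\in X$, $y\in Y$.
Let $N(y)$ be the set of $x\in X$ for which equality holds. Then, for
all $y,y'\in Y$,
\[
\conv N(y)\cap\conv N(y')=\conv\big(N(y)\cap N(y')\big).
\]
\end{lem}

\begin{proof}
The function $\phi(z)=\|z-y'\|^2-\mu(y')-\|z-y\|^2+\mu(y)$ is affine.
It is non-positive on $N(y')$. It is non-negative on $N(y)$, where it
vanishes exactly at the points of $N(y')$. A point of both hulls has
$\phi=0$, so it is a convex combination of points of
$N(y)\cap N(y')$. The other inclusion is clear.
\end{proof}

\subsection{The case of Euclidean space}

In the setting of Section~\ref{sec.hyper}, draw the hyperedge of
$\bar H$ associated to $b$ as the convex hull $\Gamma_b$ of its points
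$x_a$. When all $\beta_b=1$, this is the straight-line drawing of the
tree of Corollary~\ref{cor.standard}.

\begin{thm}
\label{thm.plane}
Suppose that the weights $w_{ab}=\|x_a-y_b\|^2$, for points of
$\bR^d$, are generic, and let $b\neq b'$. If $b$ and $b'$ have a
common neighbour $a$ in $H$, then $\Gamma_b\cap\Gamma_{b'}=\{x_a\}$.
Otherwise $\Gamma_b$ and $\Gamma_{b'}$ are disjoint.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem.power} to the gauge \eqref{eq.gauge}. By
Theorem~\ref{thm.hyper}, $N(y_b)$ is the set of neighbours of $b$ in
$H$. In a tree, two vertices have at most one common neighbour.
\end{proof}

\subsection{The case of flat quotients}

Let $\Omega$ be the quotient of $\bR^d$ by a discrete group of
isometries acting freely. This includes the flat cylinder, torus,
M\"obius strip and Klein bottle. Take all $\beta_b=1$. As in
\cite{CSS}, the edge of $\bar H$ that comes from a path $(a,b,a')$ is
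drawn as the geodesic homotopic to the concatenation of the shortest
geodesics from $x_a$ to $y_b$ and from $y_b$ to $x_{a'}$.

\begin{thm}
Suppose that the squared distances $w_{ab}$ on $\Omega$ are generic,
and that each $x_a$ is joined to each $y_b$ by a unique shortest
geodesic. Then the edges of $\bar H$ do not cross themselves, and meet
each other only at common endpoints.
\end{thm}

\begin{proof}
Let $X$ and $Y$ consist of all the lifts to $\bR^d$ of the points
$x_a$ and $y_b$, each with the gauge parameter of its vertex. Lifting
cannot decrease distances, so Lemma~\ref{lem.power} applies. For a
lift $y$ of $y_b$, the set $N(y)$ consists of the lifts nearest to $y$
of the two neighbours of $b$. The segments $\conv N(y)$ are thus
exactly the lifts of the edges of $\bar H$.

For distinct $y,y'\in Y$, the sets $N(y)$ and $N(y')$ share at most
one point. If $y$ and $y'$ lift different vertices, this is because
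$H$ is a tree. If they lift the same vertex, the sets are disjoint,
because shortest geodesics are unique. So distinct lifted edges meet
only at common endpoints.
\end{proof}

\subsection{The case of a domain with a reservoir}

Let all the points lie in the interior of a compact set
$\Omega\subset\bR^d$. Suppose that each of them, $z$, has a unique
nearest boundary point $u(z)$, and that no two of the segments
$[x_a,u(x_a)]$ overlap. These conditions are part of the definition of
a generic embedding in \cite{CSS}. In the setting of
Section~\ref{sec.second}, with $A_0=A$ and $B_0=\emptyset$, let
$w_{ab}=\|x_a-y_b\|^2$, and let $w_{v\sigma}$ be the squared distance
from the point of $v$ to $\partial\Omega$.\footnote{In \cite{CSS} the
  sym-edge of weight $2w_{v\sigma}$ is written as an equivalent chain
  of three edges, with weights $w_{v\sigma}$, $0$ and $w_{v\sigma}$.}
The projected tree is drawn with the following segments:
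\begin{itemize}
\item $[x_a,x_{a'}]$ for each path $(a,b,a')$ of $T$;
\item $[x_a,u(y_b)]$ for each path $(a,b,\sigma)$ of $T$;
\item $[x_a,u(x_a)]$ for each edge $\edge{a}{\sigma}$ of $T$.
\end{itemize}

\begin{thm}
Under these conditions, and for generic weights, the segments above
meet only at common endpoints.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem.power} to $X=\{x_a\}\cup\partial\Omega$ and
$Y=\{y_b\}\cup\partial\Omega$, using the gauge of
Section~\ref{sec.second} and parameter zero on the boundary. The set
$N(y_b)$ consists of the neighbours of $b$ in $T$, with $\sigma$
placed at $u(y_b)$. For $u\in\partial\Omega$, the set $N(u)$ consists
of $u$ and of the points $x_a$ with $a\in A_\sigma$ and $u(x_a)=u$.
Every segment therefore has both its endpoints in some $N(y)$.

Each $N(y)$ has at most one boundary point. If $N(y)$ and $N(y')$,
with $y\neq y'$, shared two points, we would get two distinct paths in
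$T$, either between two $A$-vertices or between an $A$-vertex and
$\sigma$. So they share at most one point, and by the lemma their
hulls meet at most there. Finally, the segments within one set $N(u)$
meet only at $u$, as they do not overlap.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CSS}
S.~Caracciolo, G.~Sicuro and A.~Sportiello,
\emph{Spanning trees in the Assignment Problem: two theorems and two
conjectures}, arXiv:2608.22308 (2026).

\bibitem{SZ}
B.~Sturmfels and A.~Zelevinsky,
\emph{Maximal minors and their leading terms},
Adv. Math. \textbf{98} (1993), 65--112.

\bibitem{LS}
G.~Loho and B.~Smith,
\emph{Matching fields and lattice points of simplices},
Adv. Math. \textbf{370} (2020), 107232; arXiv:1804.01595.

\bibitem{RGST}
J.~Richter-Gebert, B.~Sturmfels and T.~Theobald,
\emph{First steps in tropical geometry},
Contemp. Math. \textbf{377} (2005), 289--317; arXiv:math/0306366.

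\bibitem{AGG}
M.~Akian, S.~Gaubert and A.~Guterman,
\emph{Tropical Cramer determinants revisited},
Contemp. Math. \textbf{616} (2014), 1--45; arXiv:1309.6298.

\bibitem{Post}
A.~Postnikov,
\emph{Permutohedra, associahedra, and beyond},
Int. Math. Res. Not. (2009), 1026--1106.

\bibitem{TSP}
\emph{Exact Asymmetric TSP in Polynomial Expected Time},
preprint, arXiv:2612.33861 (2026).

\bibitem{Joh}
D.~Johnson,
\emph{Determining tropical hypersurfaces},
arXiv:1509.05815 (2015).

\bibitem{Kuhn}
H.~W.~Kuhn,
\emph{The Hungarian method for the assignment problem},
Naval Res. Logist. Quart. \textbf{2} (1955), 83--97.

\bibitem{Leo}
H.~B.~Leonard,
\emph{Elicitation of honest preferences for the assignment of
individuals to positions},
J. Polit. Econ. \textbf{91} (1983), 461--479.

\bibitem{AHA}
F.~Aurenhammer, F.~Hoffmann and B.~Aronov,
\emph{Minkowski-type theorems and least-squares clustering},
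Algorithmica \textbf{20} (1998), 61--76.

\end{thebibliography}

\end{document}
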